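\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\SHIFT}{\operatorname{SHIFT}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{A short proof of tail bounds for the longest common subsequence of
overlapping words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bukh and Hogenson showed that the longest common subsequence of two
overlapping uniformly random words of length $n$, over a fixed alphabet, is
about as long as the larger of the overlap and the value for independent
words. We give a short proof, with Gaussian tail bounds for deviations
$t\ge C\sqrt{n\log n}$, where $C$ depends on the alphabet. This is the order
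of deviation that their argument reaches, although their upper tail bound is
stated for $t\ge6\sqrt n$. A separate argument extends our bounds to
$t\ge C\sqrt n$. We do not obtain the numerical value $C=6$.
\end{abstract}

\section{Introduction}
Fix an integer $k\ge2$. Our \emph{words} are sequences of symbols from
$[k]\eqdef\{1,\dots,k\}$, with positions numbered from $0$. The symbols of a
\emph{random} word are independent and uniform. For an interval $I=[a,b)$ of
positions, $W[I]$ or $W[a,b)$ is the part of $W$ that occupies $I$. The
greatest length of a word that can be obtained from both $V$ and $W$ by
deletions is denoted by $\LCS(V,W)$.

Let $L_n$ be this length for two independent random words with $n$ symbols
each. Chv\'atal and Sankoff~\cite{CS} proved that
\[
\gamma_k\eqdef\lim_{n\to\infty}\frac{\E[L_n]}n=\sup_n\frac{\E[L_n]}n
\]
exists and is less than $1$. Bounds on $\gamma_k$ can be found
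in~\cite{CS,Deken,Lueker}. The rate of convergence was estimated by
Alexander~\cite{A94,A97}, and simpler proofs were given in~\cite{Rhee,LMT}.

Bukh and Hogenson~\cite{BH}, prompted by a question from DNA sequencing,
considered two words cut from the same source. Let $0\le\alpha\le1$ with
$\alpha n$ an integer, let $Z$ be a random word of length $n+\alpha n$, and put
\[
\SHIFT(n,k,\alpha n)\eqdef\LCS\bigl(Z[0,n),\,Z[\alpha n,n+\alpha n)\bigr).
\]
The two words share $n-\alpha n$ positions, so this number is at least
$n-\alpha n$. It can be larger: $Z=121221$ with $n=4$ gives the words $1212$
and $1221$, which share two positions and both contain $122$.

\section{Results}
Throughout, $C_k$ and $c_k$ are positive constants. They, the constants in
$O(\cdot)$, and the meaning of ``large $n$'' depend only on $k$. Logarithms
are natural.

\begin{thm}\label{upper}
There are $C_k$ and $c_k$ such that, for large $n$, all $\alpha$ and all
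$t\ge C_k\sqrt{n\log n}$,
\[
\Pr\bigl[\SHIFT(n,k,\alpha n)\ge\max(n-\alpha n+1,\gamma_kn+t)\bigr]
\le\exp(-c_kt^2/n).
\]
\end{thm}

\begin{thm}\label{lower}
There is $C_k$ such that, for large $n$, all $\alpha$ and all
$t\ge C_k\sqrt{n\log n}$,
\[
\Pr\bigl[\SHIFT(n,k,\alpha n)\le\gamma_kn-t\bigr]\le\exp(-t^2/8n).
\]
\end{thm}

These two theorems are proved in Sections~\ref{tools}--\ref{lowersec}. The
last section, on which they do not depend, removes the logarithm.

\begin{thm}\label{nolog}
For suitable $C_k$ and $c_k$, Theorems~\ref{upper} and~\ref{lower} hold for
all $t\ge C_k\sqrt n$. Moreover, $\E[L_n]=\gamma_kn-O(\sqrt n)$.
\end{thm}

In particular $\E[\SHIFT(n,k,\alpha n)]=\max(n-\alpha n,\E[L_n])+O(\sqrt n)$.
An error of order $\sqrt n$ was conjectured in~\cite{BH}.

\paragraph{Comparison with the statements in~\cite{BH}.}
The upper tail bound is stated there for $t\ge6\sqrt n$. Its proof uses the
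inequality $\binom n{100}^2e^{-t^2/4n}\le e^{-t^2/5n}$, which requires $t$ to
be at least of order $\sqrt{n\log n}$. Theorem~\ref{upper} covers deviations
of that order, and Theorem~\ref{nolog} recovers the stated order. We fall short
of the printed statement in one respect: \emph{the number $6$ is replaced by
$C_k$}. For $6\sqrt n\le t<C_k\sqrt n$ the printed inequality is proved
neither there nor here.

The lower tail bound is stated in~\cite{BH} as $\exp(-c_kt^2/n^{3/4})$ for
$t\ge5n^{3/4}\sqrt{\log n}$. This cannot hold as written. For $\alpha=1$ and
$t=\gamma_kn$, the words $1\cdots1$ and $2\cdots2$ show that the probability
is at least $k^{-2n}$. The computation in~\cite{BH} gives the denominator
$n^{3/2}$ in place of $n^{3/4}$. Theorem~\ref{lower} improves this corrected
statement in both the bound and the range.

\paragraph{Comparison with the proof in~\cite{BH}.}
We keep their plan of treating edges of small span by greedy embedding and
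edges of large span by nonoverlapping blocks. The saving is mainly in the
first part. We look at only one side of a short edge, and this reduces the
whole case to one event about a fixed window of $Z$, which we read from left
to right. The sum over edges, the joint estimate for two embeddings, the
auxiliary process generating $Z$, and the tail bound for waiting times all
disappear. So do the numerical bounds of~\cite{Deken,Lueker}, the second of
which is computer-assisted. The only outside result used for
Theorem~\ref{upper} is the bounded differences inequality.

\section{Tools}\label{tools}
From now on $\gamma\eqdef\gamma_k$.

\begin{lem}[Bounded differences, \cite{McD}; see {\cite[Theorem~6.2]{BLM}} and
its proof]\label{mcd}
Let $X$ be a function of independent random variables. Suppose that changing
the $i$th variable changes $X$ by at most $a_i$, and that $\sum a_i^2\le A$.
Then $\E[e^{\lambda(X-\E[X])}]\le e^{\lambda^2A/8}$ for all real $\lambda$.
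For $t\ge0$, each of the events $X\ge\E[X]+t$ and $X\le\E[X]-t$ has
probability at most $e^{-2t^2/A}$.
\end{lem}

Suppose that $X_1,\dots,X_R$ all satisfy this hypothesis with the same $A$.
Jensen's inequality and $e^{\lambda\max X_r}\le\sum e^{\lambda X_r}$ give, for
$\lambda>0$,
\begin{equation}\label{softmax}
\E[\max_rX_r]\le\frac{\lambda A}8+\frac1\lambda\log\sum_re^{\lambda\E[X_r]}.
\end{equation}
Bounding each term by the largest and optimizing $\lambda$, we get
\begin{equation}\label{max}
\E[\max_rX_r]\le\max_r\E[X_r]+\sqrt{A\log R}.
\end{equation}

Let $f(x,y)$ be the expected LCS length of independent random words of lengths
$x$ and $y$. This function is symmetric, and concatenation shows that it is
superadditive. The next observation is standard; see for
example~\cite{LMT}.

\begin{lem}\label{linear}
$f(x,y)\le\gamma(x+y)/2$.
\end{lem}
\begin{proof}
We have $2f(x,y)=f(x,y)+f(y,x)\le f(x+y,x+y)\le\gamma(x+y)$.
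\end{proof}

\begin{lem}\label{gamma}
$\gamma>2/(k+1)$.
\end{lem}
\begin{proof}
We use a greedy procedure, following~\cite{CS}. Take independent infinite
random words $V$ and $W$. If $V[0]=W[0]$, match these two symbols. Otherwise,
if $V[0]=W[1]$, match those. Otherwise, match $W[0]$ with its first occurrence
in $V$. Delete from each word the prefix ending at the matched symbol, and
repeat.

When a round begins, all remaining symbols except possibly $W[0]$ are unread.
So the pairs of lengths deleted in different rounds are independent and
identically distributed. Their mean $(x,y)$ satisfies
\[
x+y=2+\bigl(1-\tfrac1k\bigr)\Bigl(\tfrac1k+\bigl(1-\tfrac1k\bigr)k\Bigr)
<2+\bigl(1-\tfrac1k\bigr)k=k+1.
\]
By the law of large numbers, with probability $1-o(1)$ the first $m$ matches
lie within prefixes of deterministic lengths $xm+o(m)$ and $ym+o(m)$.
Lemma~\ref{linear} now gives $1\le\gamma(x+y)/2$.
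\end{proof}

The last tool is needed only for Theorem~\ref{lower}. It also follows from
Lemma~\ref{rate}, whose proof does not use it.

\begin{lem}[\cite{A94}]\label{alexander}
$\E[L_n]\ge\gamma n-O(\sqrt{n\log n})$ for $n\ge2$.
\end{lem}

\section{Proof of Theorem~\ref{upper}}\label{uppersec}
Write $d\eqdef\alpha n$ for the shift and $\ell\eqdef n-d$ for the overlap. An
\emph{edge} is a pair $(i,j)\in[0,n)\times[d,n+d)$ with $Z[i]=Z[j]$, and its
\emph{span} is $j-i$. A \emph{matching} is a sequence of edges that is
strictly increasing in both coordinates. Thus $S\eqdef\SHIFT(n,k,d)$ is the
largest size of a matching.

By Lemma~\ref{gamma}, the number $\beta\eqdef\frac{(k+1)\gamma-2}{2k}$ lies in
$(0,\gamma)$. Fix $0<\varepsilon\le\beta/4$ with
$\varepsilon\log(e/\varepsilon)<\beta^2/4$, and put
$s\eqdef\lfloor\varepsilon n\rfloor$. Let $S'$ be the largest size of a
matching all of whose spans are at least $s$.

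Changing a symbol of $Z$ destroys at most two edges of a matching, and at most
one if the symbol is outside the overlap. So Lemma~\ref{mcd} applies to both
$S$ and $S'$ with $A=4n\ge4\ell+2d$.

\begin{lem}\label{short}
There is $c>0$, depending only on $k$, such that the following holds for
large~$n$. With probability at least $1-e^{-cn}$, no matching of size at least
$\max(\ell+1,\gamma n)$ has an edge of span less than $s$.
\end{lem}
\begin{proof}
Let $(i,j)$ be any edge of a matching of size $m\ge\max(\ell+1,\gamma n)$. The
earlier edges have their second coordinates in $[d,j)$, and the others have
their first coordinates in $[i,n)$. Hence
\begin{equation}\label{cut}
m\le(j-d)+(n-i)=\ell+(j-i).
\end{equation}
In particular, all spans in the matching are positive.

Suppose that $j-i<s$. Then~\eqref{cut} gives $d\le(1-\gamma+\varepsilon)n$,
which we may therefore assume. The two sides of~\eqref{cut} differ by less
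than $s$, so the coordinates just counted miss fewer than $s$ positions of
$[d,j)$ and fewer than $s$ positions of $[i,n)$. One of these two intervals
has length at least $h\eqdef\lceil\gamma n/2\rceil$. If it is $[i,n)$, the
following event occurs.
\begin{quote}
There are a set $I\subseteq[n-h,n)$ of size $h-s$ and a strictly increasing
map $\pi\colon I\to[n-h,n+d)$ such that $\pi(x)>x$ and $Z[\pi(x)]=Z[x]$ for
all $x\in I$.
\end{quote}
If it is $[d,j)$, the same event occurs for the reversal of $Z$.

Fix $I$, and read $Z[y]$ for $y=n-h,\dots,n+d-1$ in turn. At each step take
the first $x\in I$ that has no partner yet, if there is one, and make $y$ its
partner if $x<y$ and $Z[x]=Z[y]$. If $\pi$ exists, then by induction every
$x\in I$ receives a partner no later than $\pi(x)$. Given the symbols already
read, a step assigns a partner with probability $0$ or $1/k$. So the number of
partners assigned is stochastically dominated by a binomial variable with
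parameters $h+d\le2n$ and $1/k$. Moreover,
\[
(h-s)-\frac{h+d}k
\ge\Bigl(\frac\gamma2\Bigl(1-\frac1k\Bigr)-\varepsilon
-\frac{1-\gamma+\varepsilon}k\Bigr)n
\ge(\beta-2\varepsilon)n\ge\frac{\beta n}2.
\]
By Lemma~\ref{mcd}, the map $\pi$ exists with probability at most
$e^{-\beta^2n/4}$. There are two directions of reading and
$\binom hs\le(e/\varepsilon)^{\varepsilon n}$ sets $I$, so the lemma follows
from the choice of~$\varepsilon$.
\end{proof}

\begin{lem}\label{long}
$\E[S']\le\gamma n+O(\sqrt{n\log n})$ for large $n$.
\end{lem}
\begin{proof}
Split $[0,n)$ into $m=\lceil n/s\rceil=O(1)$ intervals $I_1,\dots,I_m$ of
length at most $s$. Given a matching with all spans at least $s$, let $J_r$ be
the smallest interval, possibly empty, that contains the partners of the
positions in $I_r$. Then $J_1,\dots,J_m$ are disjoint subintervals of
$[d,n+d)$, and $J_r\cap I_r=\varnothing$ for each~$r$. Hence
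\[
S'\le\max_J\sum_{r=1}^m\LCS(Z[I_r],Z[J_r]),
\]
where $J$ ranges over the at most $(n+1)^{2m}$ sequences of intervals with
these properties. For fixed $J$, each term compares two independent words. By
Lemma~\ref{linear}, the sum has mean at most
$\sum_r\gamma(|I_r|+|J_r|)/2\le\gamma n$. Now apply~\eqref{max} with $A=4n$.
\end{proof}

We may assume that $t\le n$, since $S\le n$. If $C_k$ is large enough, then
$\E[S']\le\gamma n+t/2$ by Lemma~\ref{long}. Lemmas~\ref{short} and~\ref{mcd}
give
\[
\Pr[S\ge\max(\ell+1,\gamma n+t)]\le e^{-cn}+\Pr[S'\ge\gamma n+t]
\le e^{-cn}+e^{-t^2/8n}.
\]
With $c_k=\frac12\min(c,\frac18)$, the right side is at most $e^{-c_kt^2/n}$
as soon as $c_kt^2/n\ge\log2$.\qed

\section{Proof of Theorem~\ref{lower}}\label{lowersec}
If $\ell\ge\gamma n$, the event is impossible, because $S\ge\ell$. Otherwise
$d>(1-\gamma)n$, and we can split $[0,n)$ into $O(1)$ intervals $I$ of length
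at most $d$. Each $I$ is disjoint from $I+d$. By Lemma~\ref{alexander},
\[
\E[S]\ge\sum_I\E\bigl[\LCS(Z[I],Z[I+d])\bigr]=\sum_I\E[L_{|I|}]
\ge\gamma n-O(\sqrt{n\log n}).
\]
Thus $\E[S]\ge\gamma n-t/2$ if $C_k$ is large enough, and Lemma~\ref{mcd} with
$A=4n$ finishes the proof.\qed

\section{Proof of Theorem~\ref{nolog}}
The logarithm entered only through Lemmas~\ref{alexander} and~\ref{long}, so
it is enough to prove both with error $O(\sqrt n)$. It comes from the
polynomially many places at which a matching can be cut. We shall cut along a
zigzag of optimal paths, spaced so that the sum in~\eqref{softmax} is
controlled by a geometric series.

\paragraph{Paths.}
Take doubly infinite words $U$ and $U'$. A \emph{path} in $\mathbb Z^2$ has
steps $(1,0)$, $(0,1)$ and $(1,1)$. Its weight is the number of its diagonal
steps that start at a point $(i,j)$ with $U[i]=U'[j]$. For $p\le q$
coordinatewise, the largest weight of a path from $p$ to $q$ is
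\[
T(p,q)\eqdef\LCS\bigl(U[p_1,q_1),U'[p_2,q_2)\bigr).
\]
A path of this weight is a \emph{geodesic}. Until Lemma~\ref{longsharp}, the
words are random and independent, so that $\E[T(p,q)]=f(q-p)$.

The \emph{level} of $p$ is $\sigma(p)\eqdef p_1+p_2$. Drawn as a polygonal
line, a path meets every level between those of its ends exactly once. Two
paths that meet have a common vertex, at which their tails can be exchanged.
So if geodesics from $p$ to $q$ and from $p'$ to $q'$ meet, then
\begin{equation}\label{swap}
T(p,q)+T(p',q')\le T(p,q')+T(p',q).
\end{equation}
This exchange is familiar in percolation~\cite{AW} and in string
comparison~\cite{Tiskin}. For $x,y\ge1$, geodesics from $(0,1)$ to $(x+1,y)$
and from $(1,0)$ to $(x,y+1)$ must meet. Hence
$f(x+1,y-1)+f(x-1,y+1)\le2f(x,y)$, that is, $f$ is concave on each level.

The function $f$ is superadditive, and it is nondecreasing and $1$-Lipschitz
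in each variable. Therefore $g(v)\eqdef\lim_mf(\lfloor mv\rfloor)/m$ exists
for $v\in\mathbb R_{\ge0}^2$ and has the same properties. It is homogeneous,
hence concave, and $g\ge f$. Put
\[
\Delta(N)\eqdef\max\{g(v)-f(v):v\in\mathbb Z_{\ge0}^2,\ \sigma(v)=N\}.
\]
Call a linear function $\Lambda$ \emph{tangent} if $|\Lambda(1,-1)|\le1$ and
the convex function $\psi\eqdef\Lambda-g$ is nonnegative on
$\mathbb R_{\ge0}^2$ and vanishes at some point $\theta$ of level $1$. Moving
by $(x,-x)$ then changes $\psi$ by at most $2|x|$. By Lemma~\ref{linear},
$\gamma\sigma/2$ is tangent.

\begin{lem}\label{fence}
Let $\Lambda$ be tangent, and let $j$ and $\tau\ge4$ be integers. There is a
set $F$ of pairs $p\le q$ of lattice points, with $\sigma(p)=j$ and
$\sigma(q)=j+\tau$, that does not depend on the words and has the following
properties.
\begin{enumerate}
\item[(a)] If a geodesic is chosen for each pair in $F$, then every path from
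level at most $j$ to level at least $j+\tau$ meets one of them.
\item[(b)] $f(q-p)\ge\Lambda(q-p)-\Delta(\tau)-\sqrt\tau$ for all
$(p,q)\in F$.
\item[(c)] If $z\in\mathbb Z^2$ and $0<j+\tau-\sigma(z)\le500\tau$, then
\[
\sum_{(p,q)\in F,\ q\ge z}\exp\Bigl(-\frac{\psi(q-z)}{2\sqrt\tau}\Bigr)\le B,
\]
where $B$ is an absolute constant.
\end{enumerate}
\end{lem}
We call $F$ a \emph{fence} between the levels $j$ and $j+\tau$.
\begin{proof}
Let $\phi(x)\eqdef\psi(x,\tau-x)$ and $x_0\eqdef\tau\theta_1$, so that
$\phi(x_0)=0$. Let $x_-$ and $x_+$ be the least and greatest integers in
$[0,\tau]$ at which $\phi\le\sqrt\tau$. Since $\phi\le2$ within distance $1$
of $x_0$, we have $x_-\le x_0\le x_+$ and $w\eqdef x_+-x_-\ge1$. Let $F$
consist of the pairs
\[
p=(iw,\,j-iw),\qquad q=p+(x_\pm,\,\tau-x_\pm)\qquad(i\in\mathbb Z).
\]
Property (b) is immediate.

These pairs form a zigzag in which consecutive pairs share an endpoint. A path
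that avoided all the geodesics would have each of them entirely on one side,
and hence all of them on the same side. This is impossible, since the points
$p$ run off to infinity in both directions. This proves (a).

Next, $\phi(x)\ge\sqrt\tau\bigl(\frac{|x-x_0|}{2w}-1\bigr)$ for all real
$x\in[0,\tau]$. Indeed, if $|x-x_0|>2w$, then one of $x_--1$ and $x_++1$ lies
between $x_0$ and $x$. It is within $2w$ of $x_0$, and $\phi>\sqrt\tau$ there,
so convexity gives the claim. By homogeneity, every $v\ge0$ of level $N>0$
satisfies
\[
\frac{\psi(v)}{\sqrt\tau}\ge\frac{|v_1-N\theta_1|}{2w}-\frac N\tau.
\]
In (c), the first coordinate of $v=q-z$ lies in an arithmetic progression with
difference $w$, and takes each value at most twice. So the sum is at most
$4e^{250}\sum_{i\ge0}e^{-i/4}$.
\end{proof}

The next lemma gives $\E[L_n]\ge\gamma n-\Delta(2n)\ge\gamma n-O(\sqrt n)$, as
required. For rotationally invariant first-passage percolation, where
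curvature is available, a comparable bound on the error in the mean appears
in~\cite{BSS}.

\begin{lem}\label{rate}
$\Delta(N)=O(\sqrt N)$.
\end{lem}
\begin{proof}
Fix $N\ge1$, and let $v$ attain $\Delta(N)$. Take the linear function that
agrees with $f$ at $v$ and at a neighbor of $v$ on level $N$. By concavity, it
is at least $f$ on that level. Add to it the least multiple of $\sigma$ that
makes it at least $g$ everywhere. This raises it by at least $\Delta(N)$ on
level $N$, so we obtain a tangent $\Lambda$ with
\begin{equation}\label{gap}
f\le\Lambda-\Delta(N)\quad\text{on level }N.
\end{equation}
Let $b_M\ge0$ be a lattice point of level $M$ nearest to $M\theta$. Then
$\psi(b_M)\le1$.

We first get a rough bound by the method of~\cite{LMT}. At a cost of at most
$m$ in weight, a geodesic from $0$ to $b_{mN}$ can be made to have a vertex
$z^i$ on each level $iN$. There are at most $(N+1)^m$ sequences $(z^i)$. For
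each of them, $\sum_iT(z^{i-1},z^i)$ has mean at most
$\Lambda(b_{mN})-m\Delta(N)$. By~\eqref{max} with $A=mN$,
\[
f(b_{mN})\le m+\Lambda(b_{mN})-m\Delta(N)+m\sqrt{N\log(N+1)}.
\]
As $m\to\infty$ we have $f(b_{mN})=\Lambda(b_{mN})-o(m)$, and so
\begin{equation}\label{rough}
\Delta(N)\le1+\sqrt{N\log(N+1)}.
\end{equation}

Now suppose that $N\ge1600$, and put $\tau\eqdef\lfloor N/400\rfloor$, so that
$\tau\ge4$ and $N\le500\tau$. Let $b\eqdef b_{2N-\tau}$, and take a fence
between the levels $N-\tau$ and $N$. By (a) and~\eqref{swap},
\[
T(0,b)\le\max Y_{pq},\qquad Y_{pq}\eqdef T(0,q)+T(p,b)-T(p,q),
\]
where the maximum is over the pairs of the fence with $q\ge0$ and $p\le b$.
Both $q$ and $b-p$ have level $N$. Bound $f(b-p)$ by~\eqref{gap}, bound $f(q)$
by the average of~\eqref{gap} and $f\le\Lambda-\psi$, and bound $f(q-p)$ by
(b). This gives
\[
\E[Y_{pq}]\le\Lambda(b)-\tfrac32\Delta(N)+\Delta(\tau)+\sqrt\tau
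-\tfrac12\psi(q).
\]
Each $Y_{pq}$ depends on at most $3N$ symbols, so we may take $A=27N$.
Apply~\eqref{softmax} with $\lambda=1/\sqrt\tau$, and use (c) with $z=0$.
Since $f(b)\ge\Lambda(b)-1-\Delta(2N-\tau)$, we obtain
\[
\tfrac32\Delta(N)\le\Delta(2N-\tau)+\Delta(\tau)+C\sqrt N
\]
with an absolute constant $C$.

For $0<\eta\le0.01$, the number $K_\eta\eqdef\sup_N\Delta(N)/N^{1/2+\eta}$ is
finite by~\eqref{rough}. We have $\frac23(2^{0.51}+\frac1{20})<0.99$, and
$\Delta(N)\le N\le40\sqrt N$ for $N<1600$. Therefore
$K_\eta\le\max(40,\,0.99K_\eta+C)$, and so $K_\eta\le\max(40,100C)$. Let
$\eta\to0$.
\end{proof}

\begin{lem}\label{longsharp}
$\E[S']\le\gamma n+O(\sqrt n)$ for large $n$.
\end{lem}
\begin{proof}
Extend $Z$ to a doubly infinite random word, and take $U=U'=Z$. Put
\[
\Lambda\eqdef\gamma\sigma/2,\quad\tau\eqdef\lfloor s/2\rfloor,\quad
a\eqdef\bigl(0,\max(d,s)\bigr),\quad b\eqdef\bigl(\min(n,n+d-s),\,n+d\bigr).
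\]
Then $\Lambda(b-a)\le\gamma n$. A matching that attains $S'$ gives a path of
weight $S'$ from $a$ to $b$. By taking the steps $(0,1)$ before the steps
$(1,0)$ in each gap, we ensure that every vertex $z$ of the path has
$z_2-z_1\ge s$.

Let $m\eqdef\lfloor\sigma(b-a)/\tau\rfloor=O(1)$. For $1\le i\le m$, take a
fence between the levels $\sigma(a)+(i-1)\tau$ and $\sigma(a)+i\tau$. By (a),
the path shares a vertex $z^i$ with a geodesic for some pair $(p^i,q^i)$ of
the $i$th fence. Put $p^0=z^0=a$ and $q^{m+1}=z^{m+1}=b$. The $z^i$ occur in
order along the path, and
\begin{align*}
T(p^i,q^{i+1})&\ge T(p^i,z^i)+T(z^i,z^{i+1})+T(z^{i+1},q^{i+1})
&&(0\le i\le m),\\
T(p^i,q^i)&=T(p^i,z^i)+T(z^i,q^i)&&(1\le i\le m).
\end{align*}
Consequently
\[
S'\le\sum_{i=0}^mT(z^i,z^{i+1})\le
Y\eqdef\sum_{i=0}^mT(p^i,q^{i+1})-\sum_{i=1}^mT(p^i,q^i).
\]
Every term $T(p,q)$ of $Y$ has $\sigma(q-p)\le2\tau\le s$, and $p\le z\le q$
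for some vertex $z$ of the path. Hence $p_2-q_1\ge z_2-z_1-\sigma(q-p)\ge0$.

Call a choice of one pair from each fence \emph{admissible} if $p\le q$ and
$q_1\le p_2$ in every term of $Y$. This condition does not involve $Z$, and we
have shown that $S'\le\max Y$ over the finitely many admissible choices. For a
fixed admissible choice, every term compares disjoint parts of $Z$, and so has
mean $f(q-p)$. By $f\le\Lambda-\psi$, (b) and Lemma~\ref{rate},
\[
\E[Y]\le\gamma n+O(\sqrt n)-\sum_{i=0}^{m-1}\psi(q^{i+1}-p^i).
\]
Summing over the last pair first, and using (c) $m$ times, we get
\[
\sum_{\text{admissible}}\ \prod_{i=0}^{m-1}
\exp\Bigl(-\frac{\psi(q^{i+1}-p^i)}{\sqrt\tau}\Bigr)\le B^m.
\]
The lemma follows from~\eqref{softmax} with $A=(2m+1)^3s=O(n)$ and
$\lambda=1/\sqrt\tau$.
\end{proof}

Using Lemmas~\ref{longsharp} and~\ref{rate} in place of Lemmas~\ref{long}
and~\ref{alexander} in Sections~\ref{uppersec} and~\ref{lowersec} proves
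Theorem~\ref{nolog}.\qed

\begin{thebibliography}{99}
\bibitem{A94} K.~S. Alexander. The rate of convergence of the mean length of
the longest common subsequence. \emph{Ann. Appl. Probab.}, 4:1074--1082, 1994.

\bibitem{A97} K.~S. Alexander. Approximation of subadditive functions and
convergence rates in limiting-shape results. \emph{Ann. Probab.}, 25:30--55,
1997.

\bibitem{AW} S.~E. Alm and J.~C. Wierman. Inequalities for means of restricted
first-passage times in percolation theory. \emph{Combin. Probab. Comput.},
8:307--315, 1999.

\bibitem{BSS} R.~Basu, V.~Sidoravicius, and A.~Sly. Rotationally invariant
first passage percolation: concentration and scaling relations.
arXiv:2312.14143.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{BH} B.~Bukh and R.~Hogenson. Length of the longest common subsequence
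between overlapping words. arXiv:1803.03238, 2018. Our comparisons refer to
the arXiv text.

\bibitem{CS} V.~Chv\'atal and D.~Sankoff. Longest common subsequences of two
random sequences. \emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{Deken} J.~G. Deken. Some limit results for longest common
subsequences. \emph{Discrete Math.}, 26:17--31, 1979.

\bibitem{LMT} J.~Lember, H.~Matzinger, and F.~Torres. The rate of the
convergence of the mean score in random sequence comparison. \emph{Ann. Appl.
Probab.}, 22:1046--1058, 2012.

\bibitem{Lueker} G.~S. Lueker. Improved bounds on the average length of
longest common subsequences. \emph{J. ACM}, 56(3):1--38, 2009.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University
Press, 1989.

\bibitem{Rhee} W.~T. Rhee. On rates of convergence for common subsequences and
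first passage time. \emph{Ann. Appl. Probab.}, 5:44--48, 1995.

\bibitem{Tiskin} A.~Tiskin. Semi-local string comparison: algorithmic
techniques and applications. arXiv:0707.3619.
\end{thebibliography}
\end{document}
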